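\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}{\mathbf b}
\newcommand{\qq}{\mathbf q}
\newcommand{\MM}{\mathcal M}
\newcommand{\CC}{\mathcal C}

\begin{document}
\begin{center}
\large
Hidden convexity above the critical drug level\\ in a nonlinear multi-species anti-tumor therapy model
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\small
\textsc{Abstract.}
Drug therapy is optimized for a reaction-diffusion model with any number of tumor cell species, transitions between them, and symmetric positive semidefinite Lotka--Volterra competition. The tumor burden is the integral of the quadratic form of the competition, for instance the squared $L^2$ norm of the total density. It is proved, without smallness assumptions, that the burden is a convex nondecreasing function of the net growth rates as long as these are nonpositive. For one species, regrowth by a factor of up to $4$ may be allowed. Both thresholds for convexity are sharp. If the dose-response functions are convex and the concentration must stay at or above the critical level after a sufficiently short loading period, then the optimal therapy is unique and is the only stationary point. Under the strict form of this condition, a penalty-gradient algorithm started at any admissible control approximates the global optimum. Uniqueness is also proved for nonconvex, strictly decreasing, spatially uniform drug effects, provided that the concentration starts at its maximum and stays at or above the critical level, and that transitions connect only equally sensitive species.
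\end{quote}

\section{Introduction}

In diffusion models of chemotherapy, the drug acts on the tumor through a coefficient of the equation. The state therefore depends nonlinearly on the control, and the analysis usually ends with the existence of an optimal therapy and necessary optimality conditions (see, e.g., \cite{Colli,Lassounon}). It is then unknown whether a computed therapy is the best one. Semilinear control problems can indeed have several global minimizers \cite{Pighin}.

Kovtanyuk, Kuttler, Koshel, and Chebotarev \cite{KKKC} minimize the $L^2$ norm of the tumor density in a linear model with one species. Their problem has an unusual feature: the drug concentration is bounded from below as well as from above, and in their example the lower bound exceeds the critical level at which the tumor stops growing. They prove solvability and the convergence of penalized solutions along a subsequence, and they test a gradient algorithm numerically. As the next task they name a model with a nonlinear reaction term and several species of tumor cells.

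Global optimality is known in some related settings. For linear cooperative systems with diagonal controls, the state is a convex function of the control \cite{Colaneri}, and this extends to monotone systems with a convex right-hand side \cite{Rantzer}. Logistic growth violates the convexity assumption, also in logarithmic variables, and competition between species violates monotonicity. For one logistic equation, a unique optimal therapy is found explicitly in a special case in \cite{YKM}, and convexity of the stationary population size is proved for large diffusion in \cite{MNP}. For semilinear elliptic problems, a stationary point is globally optimal if a norm of its adjoint state is below a threshold that depends on the regularization parameter \cite{ADH}. This has to be checked after the computation.

The present paper shows that the lower bound on the concentration and the quadratic objective together make the nonlinear multi-species problem convex. We allow arbitrary diffusion coefficients and transitions between the species. The competition matrix is symmetric and positive semidefinite, and it also defines the tumor burden. Theorem 1 states that the burden is convex and monotone on the set of growth rates with limited regrowth. No restriction on the domain, the horizon, or the size of the tumor is needed if there is no regrowth or, for one species, if regrowth is at most fourfold. Theorem 6 shows that these factors cannot be increased. For convex dose-response functions we deduce uniqueness of the optimal therapy (Theorem 2) and, when the regrowth condition is strict, convergence of the algorithm of \cite{KKKC} to the global optimum (Theorems 4 and 5). Theorem 3 gives uniqueness for nonconvex responses, such as Hill functions, under additional assumptions on the initial concentration and on the action of the drug.

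The main new step is an a priori pointwise bound on the adjoint state, although the adjoint system is not cooperative. It is combined with the general relative entropy inequality of Michel, Mischler, and Perthame \cite{MMP}. Second derivatives of bilinear control problems are rewritten in a related way in \cite{Mazari}. The proof of Theorem 3 also uses the idea of displacement interpolation \cite{McCann}.

\section{Formalization of the optimal control problem}

Let $\Omega$ be a bounded domain with Lipschitz boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. The densities $y_1,\dots,y_n$ of the species and the drug concentration $s$ satisfy
\begin{gather}
y_i'-\nabla\cdot(k_i\nabla y_i)=\sum_jq_{ij}y_j+y_i\Big(d_i(x,s)-\sum_jb_{ij}y_j\Big),\label{state}\\
y_i|_\Gamma=0,\quad y_i(0)=y_{0i},\qquad s'+M_0s=u,\quad s(0)=s_0.\label{pk}
\end{gather}
Here $u\in U=L^2(0,T)$ is the drug supply, $M_0>0$, $q_{ij}$ is the rate of transition from species $j$ to species $i$, and $d_i$ is the net growth rate at low density. We write $s=B(u)$. The affine map $B:U\to C[0,T]$ is compact.

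The following conditions are in force throughout the paper.
\medskip

\noindent $(i)$ $k_i>0$, $\;k_i,\,1/k_i\in L^\infty(\Omega)$; $\;y_0\in L^\infty(\Omega)^n$, $y_0\ge0$, $y_0\ne0$.
\smallskip

\noindent $(ii)$ The matrices $\qq=(q_{ij})$ and $\bb=(b_{ij})$ have entries in $L^\infty(\Omega)$; $q_{ij}\ge0$ for $i\ne j$, and $\sum_iq_{ij}=0$; $\bb$ is symmetric and positive semidefinite, $b_{ij}\ge0$, $b_{ii}>0$.
\smallskip

\noindent $(iii)$ $d_i(x,s)$ is measurable in $x$ and nonincreasing in $s\in\mathbb R$. On bounded intervals of $s$, the functions $d_i$ and $\partial_sd_i$ are bounded and Lipschitz in $s$, uniformly in $x$.
\medskip

Let $V=H^1_0(\Omega)$, let $(\cdot,\cdot)$ be the inner product in $L^2(\Omega)$, and put
$$
X=L^\infty(Q)^n,\qquad Y=\{y\in X:\ y_i\in L^2(0,T;V),\ y_i'\in L^2(0,T;V')\}.
$$
Products of vectors and inequalities between them are understood componentwise, and a dot denotes the Euclidean inner product. With $(Ay)_i=A_iy_i=-\nabla\cdot(k_i\nabla y_i)$, we consider for arbitrary growth rates $c\in X$ the problem
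\begin{equation}\label{weak}
y'+Ay=\qq y+(c-\bb y)y,\qquad y(0)=y_0,
\end{equation}
and the \emph{tumor burden}
$$
E(c)=\frac12\int_Qy\cdot\bb y\,dx\,dt.
$$
The control $u$ produces the rates $c(u)_i=d_i(x,B(u)(t))$.

If $b_{ij}=1$ for all $i,j$, then $E=\frac12\|y_1+\dots+y_n\|^2_{L^2(Q)}$, which is the functional of \cite{KKKC} for the total density. The same functional with the reaction terms $\rho_iy_i(1-\sum_jy_j)$, constants $\rho_i>0$, and $\qq=0$ is covered by passing to the variables $y_i/\rho_i$.

Fix $0<s_-\le s_+$, $0\le t_0<T$, and $\lambda>0$. Put $\underline s(t)=0$ for $t<t_0$ and $\underline s(t)=s_-$ for $t\ge t_0$.
\medskip

\textbf{Problem ($P$).} Minimize
$$
J(u)=E(c(u))+\frac\lambda2\|u\|_U^2
$$
on the set $U_{ad}=\{u\in U:\ \underline s\le B(u)\le s_+\text{ on }[0,T]\}$.
\medskip

Compared with \cite{KKKC}, we allow a loading dose $s_0$ and exclude negative concentrations. We assume that $U_{ad}\ne\emptyset$; a sufficient condition for $s_0=0$ is given in \cite[Theorem 1]{KKKC}.

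To measure regrowth, let $\bar c(t)=\max_i\operatorname{ess\,sup}_xc_i(x,t)$. For $K\ge1$ and $\delta\ge0$, define the convex set
$$
\CC(K,\delta)=\Big\{c\in X:\ \int_t^{t'}(\bar c+\delta)\,d\tau\le\ln K\ \text{ for all }0\le t\le t'\le T\Big\}.
$$
Thus $\CC(1,0)=\{c\le0\}$, and rates in $\CC(K,0)$ let a population grow by a factor of at most $K$ over any time interval. Let $\varphi'+A\varphi=\qq\varphi$, $\varphi(0)=y_0$, and fix $N>0$ such that $(\bb\varphi)_i\le N$ in $Q$ for all $i$. For $\qq=0$ one can take $N=\max_i\sum_j\|b_{ij}\|_\infty\|y_{0j}\|_\infty$. We will use one of the conditions
\begin{gather}
K(K-1)N\le\delta,\label{A}\\
n=1\quad\text{and}\quad K(K-4)N\le2\delta.\label{B}
\end{gather}
For Problem ($P$) they enter as follows.
\medskip

\noindent $(iv)$ There are $\delta,d_0\ge0$ such that $d_i(x,s_-)\le-\delta$, $d_i(x,0)\le d_0$, and $K=e^{(d_0+\delta)t_0}$ satisfies \eqref{A} or \eqref{B}.
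\medskip

Then $c(u)\in\CC(K,\delta)$ for all $u\in U_{ad}$. Suppose that $s_-$ is at or above the critical level, that is, $d_i(x,s_-)\le0$. Then $(iv)$ holds for any $n$ if $t_0=0$. It holds for $n=1$ if $d_0t_0\le\ln4$, so that loading may last for two doubling times of the untreated tumor. If $d_i(x,s_-)\le-\delta<0$, it holds for any $n$ and all sufficiently small $t_0$.

\section{Convexity of the tumor burden}

Given $c\in X$ and the solution $y$ of \eqref{weak}, put
$$
\mathbf r=\qq+\operatorname{diag}(c-\bb y),\quad \MM v=v'+Av-\mathbf rv,\quad \MM^*p=-p'+Ap-\mathbf r^{\top}p .
$$
Then $\MM y=0$. The off-diagonal entries of $\mathbf r$ are nonnegative, so $\MM$ obeys the comparison principle: if $\MM v\ge0$, and $v\ge0$ at $t=0$ and on $\Gamma$, then $v\ge0$. This follows by testing with the negative part of $v$ and applying Gronwall's lemma. The same holds for $\MM^*$ backward in time. The adjoint state $p\in Y$ is defined by
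\begin{equation}\label{adj}
\MM^*p=f,\qquad f:=\bb(y-py),\qquad p(T)=0.
\end{equation}

\begin{lemma}
For $c\in X$, problems \eqref{weak} and \eqref{adj} have unique solutions in $Y$. Moreover, $y\ge0$ and $y(t)\ne0$ for all $t$. The functional $E$ is smooth on $X$, and $E'$, $E''$ are bounded on bounded sets. If $z$ is the derivative of $y$ in the direction $h\in X$ and $w=h-\bb z$, then $\MM z=wy$, $z(0)=0$, and
\begin{equation}\label{der}
E'(c)h=\int_Q(py)\cdot h,\qquad E''(c)[h,h]=\int_Q\big(z\cdot\bb z+2p\cdot(wz)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $g\in X$, the solution of $v'+Av=g$, $v(0)=0$ (see \cite[Ch.~3]{Lions}) satisfies $\|v(t)\|_\infty\le\int_0^t\|g\|_\infty\,d\tau$ and belongs to $Y$. Hence Picard iteration solves uniquely in $Y$ every linear system with bounded zero-order coefficients and bounded data. It also solves \eqref{weak} locally in time. Comparison gives
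\begin{equation}\label{ybound}
0\le y(t)\le\varphi(t)\exp\int_0^t\bar c\,d\tau ,
\end{equation}
so the solution is global. Also $y_i(t)\ge e^{-Ct}e^{-tA_i}y_{0i}$ for some $C$, and thus $y(t)\ne0$.

The implicit function theorem shows that $c\mapsto y$ is smooth from $X$ to $Y$. The first and second derivatives $z,z_2$ in the direction $h$ vanish at $t=0$ and satisfy
$$
\MM z+(\bb z)y=hy,\qquad \MM z_2+(\bb z_2)y=2wz.
$$
These equations and \eqref{ybound} give the bounds on $E'$ and $E''$. For any $v\in Y$ with $v(0)=0$, equation \eqref{adj} and the symmetry of $\bb$ yield
$$
\int_Q\bb y\cdot v=\int_Qp\cdot\big(\MM v+(\bb v)y\big).
$$
Taking $v=z$ and $v=z_2$, we obtain \eqref{der}.
\end{proof}

The next lemma is a form of the relative entropy inequality of \cite{MMP}. We include a proof, since $y$ vanishes on the boundary.

\begin{lemma}
Let $p\ge0$. Let $I$ be a compact interval containing $0$, and let $\Psi$ be smooth and convex in a neighborhood of $I$, with $\Psi(0)=0$. Suppose that $v\in Y$, $\MM v=g\in X$, $v(0)=0$, and $v_i=\xi_iy_i$, where $\xi_i\in I$, and $\xi_i=0$ wherever $y_i=0$. Then
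$$
\int_Q\sum_if_iy_i\Psi(\xi_i)\le\int_Q\sum_ip_i\Psi'(\xi_i)g_i.
$$
\end{lemma}

\begin{proof}
For $\epsilon>0$, put $y_i^\epsilon=y_i+\epsilon$, $\zeta_i=v_i/y_i^\epsilon\in I$, and
$$
S(t)=\int_\Omega\sum_ip_iy_i^\epsilon\Psi(\zeta_i)\,dx .
$$
Then $S(0)=S(T)=0$. The derivatives of the integrand with respect to $p_i$, $v_i$, $y_i$ are
$$
y_i^\epsilon\Psi(\zeta_i),\qquad p_i\Psi'(\zeta_i),\qquad p_i\big(\Psi(\zeta_i)-\zeta_i\Psi'(\zeta_i)\big).
$$
They belong to $L^2(0,T;V)$, and we use them as test functions in the equations for $p_i$, $v_i$, $y_i$. The chain rule is justified by averaging in time. The terms containing $\nabla p_i$ cancel, and we get
\begin{align*}
S'={}&-\int_\Omega\sum_ik_ip_iy_i^\epsilon\Psi''(\zeta_i)|\nabla\zeta_i|^2\\
&-\int_\Omega\sum_{i\ne j}q_{ij}p_iy_j^\epsilon\big[\Psi(\zeta_j)-\Psi(\zeta_i)-\Psi'(\zeta_i)(\zeta_j-\zeta_i)\big]\\
&+\int_\Omega\sum_i\big[p_i\Psi'(\zeta_i)g_i-f_iy_i^\epsilon\Psi(\zeta_i)\big]+O(\epsilon).
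\end{align*}
The remainder comes from replacing $\mathbf ry$ by $\mathbf ry^\epsilon$ and is uniform in $t$. The first two terms are nonpositive. It remains to integrate over $(0,T)$ and let $\epsilon\to0$, using dominated convergence.
\end{proof}

\begin{lemma}
Let $c\in\CC(K,\delta)$. Under \eqref{A} we have $0\le p_i\le1$, and under \eqref{B} we have $0\le p\le2$. If $c\le0$, then $0\le p_i\le1-e^{-NT}$.
\end{lemma}

\begin{proof}
By \eqref{ybound}, $0\le(\bb y)_i\le KN$. The Lipschitz function
$$
\gamma(t)=\max_{t\le t'\le T}\int_t^{t'}(\bar c+\delta)\,d\tau
$$
satisfies $0\le\gamma\le\ln K$. Also $-\gamma'\ge\bar c+\delta$, because $\gamma(t)+\int_0^t(\bar c+\delta)\,d\tau$ is nonincreasing. For $\alpha>0$, let $P$ be the vector with all components equal to $\alpha e^{\gamma(t)}$. Since $\qq^\top P=0$,
\begin{equation}\label{barrier}
(\MM^*P)_i\ge\alpha\big(\delta+(\bb y)_i\big).
\end{equation}

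Assume \eqref{A} and take $\alpha=KN/(KN+\delta)$. Then $\MM^*P\ge\bb y$ and $P_i\le K\alpha\le1$. Consider the iteration
$$
p^0=0,\qquad \MM^*p^{m+1}=\bb(y-p^my),\qquad p^{m+1}(T)=0.
$$
It is of Volterra type and converges to $p$ in $X$. If $0\le p^m\le P$, the right-hand side lies between $0$ and $\bb y$, and comparison gives $0\le p^{m+1}\le P$. Therefore $0\le p\le P$. For $c\le0$ the same argument applies with $P_i=1-e^{-N(T-t)}$.

Assume \eqref{B}. Equation \eqref{adj} is now the scalar equation $\MM^*p+byp=by$, so $p\ge0$. By \eqref{barrier}, $P$ is a supersolution for $\alpha=KN/(2KN+\delta)$. Hence $p\le K\alpha\le2$.
\end{proof}

\begin{theorem}
(a) If \eqref{A} or \eqref{B} holds, then $E$ is convex and nondecreasing on $\CC(K,\delta)$. In particular, this is true on $\{c\le0\}$ for every $n$, and on $\CC(4,0)$ for $n=1$.

(b) Let $c\in X$ be such that $0\le p_i\le1$ for all $i$; this holds if $c\in\CC(K,\delta)$ and \eqref{A} is satisfied. Then for every $\tilde c\in X$, with the corresponding state $\tilde y$,
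\begin{equation}\label{support}
E(\tilde c)\ge E(c)+\int_Q(py)\cdot(\tilde c-c)+\frac12\int_Q(\tilde y-y)\cdot\bb(\tilde y-y).
\end{equation}
\end{theorem}

\begin{proof}
We start with (b). Put $v=\tilde y-y$ and $w=\tilde c-c-\bb v$. Then $\MM v=\MM\tilde y=w\tilde y$. By comparison, $e^{-at}y\le\tilde y\le e^{at}y$ with $a=\|w\|_\infty$. Hence Lemma 2 applies with $\Psi(\xi)=-\ln(1+\xi)$. Since $p_i\le1$, we have $f\ge0$, and so
$$
\int_Q(py)\cdot w\le\int_Q\sum_if_iy_i\ln(1+\xi_i)\le\int_Qf\cdot v.
$$
By the symmetry of $\bb$, both sides contain the term $-\int_Q(py)\cdot\bb v$. Canceling it, we get
$$
\int_Q(py)\cdot(\tilde c-c)\le\int_Q\bb y\cdot v=E(\tilde c)-E(c)-\frac12\int_Qv\cdot\bb v,
$$
which is \eqref{support}.

In (a), monotonicity follows from \eqref{der}, since $p\ge0$ at every point of the convex set $\CC(K,\delta)$. Under \eqref{A}, convexity follows from \eqref{support}. Under \eqref{B}, let $z$ and $w$ be as in Lemma 1. By comparison, $|z|\le t\|w\|_\infty y$. Lemma 2 with $\Psi(\xi)=\xi^2$ gives
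$$
2\int_Qpwz\ge\int_Qb(1-p)z^2 .
$$
Thus $E''(c)[h,h]\ge\int_Qb(2-p)z^2\ge0$ by Lemma 3.
\end{proof}

Note that \eqref{support} imposes no restriction on $\tilde c$. A therapy under which the tumor cannot grow is thereby compared with all therapies, including those with long interruptions.

\section{Unique solvability of the optimal control problem}

Since $B$ is compact, $u\mapsto E(c(u))$ is weakly sequentially continuous. The set $U_{ad}$ is closed and convex, and $J$ is coercive, so Problem ($P$) has a solution. A control $u\in U_{ad}$ is called \emph{stationary} if $J'(u)(v-u)\ge0$ for all $v\in U_{ad}$.

\begin{theorem}
Let the functions $d_i(x,\cdot)$ be convex.

(a) Under condition (iv), the functional $E(c(u))$ is convex on $U_{ad}$. For every $\lambda>0$, Problem ($P$) has exactly one stationary point $\widehat u$. It is the unique solution, it is nonnegative, and
\begin{equation}\label{growth}
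J(v)\ge J(\widehat u)+\frac\lambda2\|v-\widehat u\|_U^2\qquad\forall v\in U_{ad}.
\end{equation}

(b) Without condition (iv), a stationary point $\widehat u$ whose adjoint state satisfies $0\le p_i\le1$ is the unique solution, and \eqref{growth} holds.
\end{theorem}

\begin{proof}
(a) For $u,v\in U_{ad}$ and $\theta\in[0,1]$,
$$
c(\theta u+(1-\theta)v)\le\theta c(u)+(1-\theta)c(v),
$$
and both sides belong to $\CC(K,\delta)$. By Theorem 1(a), $E(c(u))$ is convex. Therefore
\begin{equation}\label{strong}
J(v)\ge J(u)+J'(u)(v-u)+\frac\lambda2\|v-u\|_U^2.
\end{equation}
Every stationary point thus satisfies \eqref{growth}, so there is only one.

To prove that $\widehat u\ge0$, let $\widehat s=B(\widehat u)$ and
$$
s(t)=e^{-M_0t}\max_{0\le\tau\le t}e^{M_0\tau}\widehat s(\tau).
$$
Then $s(0)=s_0$ and $\widehat s\le s\le s_+$. The control $u=s'+M_0s$ is nonnegative and almost everywhere equals either $0$ or $\widehat u$. Since $c(u)\le c(\widehat u)$, the monotonicity of $E$ gives $J(u)\le J(\widehat u)$. Hence $u=\widehat u$.

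(b) Apply \eqref{support} with $c=c(\widehat u)$ and $\tilde c=c(v)$. Since $py\ge0$ and $\tilde c_i-c_i\ge\partial_sd_i(x,\widehat s)(B(v)-\widehat s)$, inequality \eqref{strong} holds at $u=\widehat u$.
\end{proof}

Sigmoidal dose-response functions are not convex, so Theorem 2 does not apply to them. We treat them under the following condition.
\medskip

\noindent $(v)$ $s_0=s_+$, $t_0=0$, $d_i(x,s_-)\le0$, and $d_i(x,s)=a_i(x)+g_i(s)$. The functions $g_i$ are strictly decreasing on $[0,s_+]$, and $g_i=g_j$ whenever $q_{ij}\not\equiv0$.
\medskip

For $\qq=0$, each species may have its own response. The next lemma says that an earlier kill is always better.

\begin{lemma}
Let $c,\tilde c\in X$ be nonpositive, and let $h=c-\tilde c$ depend only on $t$, with $h_i=h_j$ whenever $q_{ij}\not\equiv0$. Suppose that $G_i(t)=\int_0^th_i\,d\tau\ge0$ for all $i$ and $t$, and that $\min_iG_i(t)>0$ for some $t$. Then $E(c)>E(\tilde c)$.
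\end{lemma}

\begin{proof}
Let $y$ and $p$ correspond to a point $c_\theta$ of the segment between $\tilde c$ and $c$. Then
$$
\frac d{dt}(p_i,y_i)=-(f_i,y_i)+\sum_j\int_\Omega(q_{ij}p_iy_j-q_{ji}p_jy_i)\,dx.
$$
Multiply by $G_i$ and sum over $i$. The transition terms cancel, since $(G_i-G_j)q_{ij}=0$. Integrating by parts in \eqref{der}, we get
$$
E'(c_\theta)h=\int_0^T\sum_iG_i\,(f_i,y_i)\,dt\ge e^{-NT}\int_0^T\min_iG_i\int_\Omega y\cdot\bb y\,dx\,dt,
$$
because $f\ge e^{-NT}\bb y$ by Lemma 3. The last integral is positive, since $y(t)\ne0$.
\end{proof}

\begin{theorem}
Under condition (v), Problem ($P$) has a unique solution $\widehat u$ for every $\lambda>0$. Moreover, $\widehat u\ge0$ and the concentration $B(\widehat u)$ is nonincreasing.
\end{theorem}

\begin{proof}
Let $u_1,u_2$ be solutions, possibly equal. Extend them by zero to $(0,\infty)$, and let $s_1,s_2$ be the corresponding concentrations. They start at $s_+$ and tend to zero exponentially. We average the times that they spend above each level:
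$$
\mu(\sigma)=\frac12\sum_{j=1}^2\big|\{t>0:s_j(t)>\sigma\}\big|,\qquad0<\sigma\le s_+.
$$
This function is finite, right-continuous, and strictly decreasing, with $\mu(s_+)=0$ and $\mu(0+)=\infty$. Hence $s(t)=\min\{\sigma:\mu(\sigma)\le t\}$ is continuous and nonincreasing, $s(0)=s_+$, and $s(t)>\sigma$ if and only if $t<\mu(\sigma)$. Since $\mu(\sigma)>T$ for $\sigma<s_-$, we have $s_-\le s\le s_+$ on $[0,T]$. Also
$$
\int_0^\infty s^2\,dt=\frac12\sum_j\int_0^\infty s_j^2\,dt.
$$

Next we estimate $s'$. Let $t<t'$ with $\sigma=s(t)>\sigma'=s(t')$, and put $I_j=\{\tau:\sigma'<s_j(\tau)<\sigma\}$. Then $t'-t\ge(|I_1|+|I_2|)/2$ and $\int_{I_j}|s_j'|\,d\tau\ge\sigma-\sigma'$. By the convexity of $1/x$ and the Cauchy--Schwarz inequality,
$$
\frac{(\sigma-\sigma')^2}{t'-t}\le\frac12\sum_j\frac{(\sigma-\sigma')^2}{|I_j|}\le\frac12\sum_j\int_{I_j}|s_j'|^2\,d\tau.
$$
For different intervals of a partition, the sets $I_j$ are disjoint. By F.~Riesz's characterization of $H^1$ through such sums, $s\in H^1(0,\infty)$ and $\int_0^\infty|s'|^2\le\frac12\sum_j\int_0^\infty|s_j'|^2$. Put $u=s'+M_0s$. The identity
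$$
\int_0^\infty u^2\,dt=\int_0^\infty\big(|s'|^2+M_0^2s^2\big)\,dt-M_0s_+^2
$$
holds also for $u_j,s_j$. Thus the restriction of $u$ to $(0,T)$ is admissible, and
\begin{equation}\label{ucost}
\|u\|_U^2\le\tfrac12\big(\|u_1\|_U^2+\|u_2\|_U^2\big).
\end{equation}

Now put $c=\frac12(c(u_1)+c(u_2))$ and $\tilde c=c(u)$. In the notation of Lemma 4,
\begin{gather*}
G_i(t)=-\int_0^{s_+}g_i'(\sigma)D(t,\sigma)\,d\sigma,\\
D(t,\sigma)=\min\{t,\mu(\sigma)\}-\frac12\sum_j\big|\{\tau\in(0,t):s_j(\tau)>\sigma\}\big|\ge0.
\end{gather*}
Suppose that $D(t,\sigma)>0$ for some $t\le T$ and $\sigma<s_+$. Since $D$ is right-continuous in $\sigma$ and $g_i$ is strictly decreasing, $G_i(t)>0$ for all $i$. By Lemma 4 and Theorem 1,
$$
E(c(u))<E(c)\le\tfrac12\big(E(c(u_1))+E(c(u_2))\big).
$$
Together with \eqref{ucost}, this contradicts the optimality of $u_1,u_2$.

Hence $D=0$ for $t\le T$. Differentiating in $t$, we obtain for each $\sigma$
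$$
\mathbf 1_{\{s>\sigma\}}=\tfrac12\big(\mathbf 1_{\{s_1>\sigma\}}+\mathbf 1_{\{s_2>\sigma\}}\big)\quad\text{a.e. in }(0,T).
$$
Therefore $s_1=s_2=s$ on $[0,T]$. The inequality $\widehat u\ge0$ follows as in Theorem 2.
\end{proof}

\section{Problem with penalty}

As in \cite{KKKC}, we replace the constraints on the concentration by the convex penalty
$$
F(u)=\int_0^T\big(\max\{s-s_+,0\}^2+\max\{\underline s-s,0\}^2\big)\,dt,\qquad s=B(u).
$$

\textbf{Problem ($P_\varepsilon$).} Minimize $J_\varepsilon(u)=J(u)+\varepsilon^{-1}F(u)$ on $U$.
\medskip

Controls may now violate the lower bound, so Theorem 1 does not apply on all of $U$. Fix any $u_0\in U_{ad}$, put $J_0=J(u_0)$, and define
$$
D_\varepsilon=\Big\{u\in U:\ \frac\lambda2\|u\|_U^2+\frac1\varepsilon F(u)\le J_0\Big\}.
$$
This set is convex and contains every $u$ with $J_\varepsilon(u)\le J_0$.

\begin{theorem}
Let the functions $d_i(x,\cdot)$ be convex, and let (iv) hold with strict inequality in \eqref{A} or \eqref{B}. Then there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the functional $J_\varepsilon(u)-\frac\lambda2\|u\|_U^2$ is convex on $D_\varepsilon$ and Problem ($P_\varepsilon$) has a unique solution $u_\varepsilon$. Moreover, $u_\varepsilon\to\widehat u$ strongly in $U$ as $\varepsilon\to0$.
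\end{theorem}

\begin{proof}
For $u\in D_\varepsilon$, the function $s=B(u)$ is bounded independently of $\varepsilon$. By $(iii)$, there is $L$ independent of $\varepsilon$ such that
$$
d_i(x,s)\le d_i(x,\underline s)+L\max\{\underline s-s,0\}.
$$
The integral of the last term over $(0,T)$ is at most $L\sqrt{T\varepsilon J_0}$. Hence
$$
c(u)\in\CC(K_\varepsilon,\delta),\qquad K_\varepsilon=K\exp\big(L\sqrt{T\varepsilon J_0}\big).
$$
Choose $\varepsilon_0$ so that $K_{\varepsilon_0}$ still satisfies \eqref{A} or \eqref{B}. Convexity on $D_\varepsilon$ then follows as in Theorem 2. Minimizers of $J_\varepsilon$ exist and lie in $D_\varepsilon$, so there is only one.

We have $J(u_\varepsilon)\le J(\widehat u)$ and $F(u_\varepsilon)\le\varepsilon J_0$. Every weak limit point of $u_\varepsilon$ is therefore admissible and optimal, and equals $\widehat u$. Consequently $E(c(u_\varepsilon))\to E(c(\widehat u))$ and $\limsup\|u_\varepsilon\|_U\le\|\widehat u\|_U$, which gives strong convergence.
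\end{proof}

\section{Numerical algorithm}

For the present model, the gradient method of \cite{KKKC} takes the following form.
\medskip

\noindent 1. Fix $u_0\in U_{ad}$, a penalty parameter $\varepsilon$, and a step $\beta>0$. Repeat steps 2--4 for $m=0,1,2,\dots$
\smallskip

\noindent 2. Find $s=B(u_m)$, and solve \eqref{weak} and \eqref{adj} with $c=c(u_m)$.
\smallskip

\noindent 3. Solve, with $\psi_m(T)=0$,
\begin{multline*}
-\psi_m'+M_0\psi_m=\sum_i\big(\partial_sd_i(\cdot,s)\,p_i,y_i\big)\\
+\frac2\varepsilon\big(\max\{s-s_+,0\}-\max\{\underline s-s,0\}\big).
\end{multline*}

\noindent 4. Put $u_{m+1}=u_m-\beta(\lambda u_m+\psi_m)$.
\medskip

By \eqref{der}, $\lambda u_m+\psi_m=\nabla J_\varepsilon(u_m)$.

\begin{theorem}
Under the assumptions of Theorem 4, let $\varepsilon\le\varepsilon_0$. There is $\beta_0\in(0,1/\lambda)$ such that, for $0<\beta\le\beta_0$ and all $m$,
$$
\frac\lambda2\|u_m-u_\varepsilon\|_U^2\le J_\varepsilon(u_m)-J_\varepsilon(u_\varepsilon)\le(1-\lambda\beta)^mJ_0.
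$$
In addition,
\begin{equation}\label{stop}
J_\varepsilon(u_m)-J_\varepsilon(u_\varepsilon)\le\frac1{2\lambda}\|\lambda u_m+\psi_m\|_U^2.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma 1 and $(iii)$, $\nabla J_\varepsilon$ is bounded and Lipschitz on the ball $\|u\|_U\le\sqrt{2J_0/\lambda}+1$. Let $\Lambda>\lambda$ exceed both its bound and its Lipschitz constant, and put $\beta_0=1/\Lambda$. If $J_\varepsilon(u_m)\le J_0$, then $u_m$ and $u_{m+1}$ lie in this ball, and
$$
J_\varepsilon(u_{m+1})\le J_\varepsilon(u_m)-\frac\beta2\|\nabla J_\varepsilon(u_m)\|_U^2.
$$
By induction, all iterates lie in $D_\varepsilon$. By Theorem 4, inequality \eqref{strong} holds for $J_\varepsilon$ on this set. With $u=u_m$ and $v=u_\varepsilon$ it gives \eqref{stop}. Hence each step multiplies $J_\varepsilon(u_m)-J_\varepsilon(u_\varepsilon)$ by at most $1-\lambda\beta$. The remaining inequality is \eqref{strong} with $u=u_\varepsilon$ and $v=u_m$.
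\end{proof}

Estimate \eqref{stop} provides a stopping rule: the computed gradient bounds the distance to the global minimum of $J_\varepsilon$.

\section{Examples}

We show that the factors $4$ and $1$ in Theorem 1 cannot be increased. Beyond the first of them, uniqueness can fail if the dose is measured from a reference regimen $u_d$. Note that replacing $\|u\|_U$ by $\|u-u_d\|_U$ adds only an affine term to $J$, and so does not affect the uniqueness in Theorem 2(a).

\begin{theorem}
(a) Let $n=1$, $b=1$, $d(s)=1-s$, $s_0=0$, $s_-=1$, $s_+=2$, and $t_0>\ln4$. There are positive constants $y_0,T,k,\lambda$ for which $J$ is not convex on $U_{ad}$; in particular, $E$ is not convex on $\CC(e^{t_0},0)$. For some $u_d\in U$, the functional $E(c(u))+\frac\lambda2\|u-u_d\|_U^2$ then has at least two global minimizers on $U_{ad}$.

(b) For every $K>1$, there are data satisfying (i) and (ii), with $n=3$ and $\qq=0$, for which $E$ is not convex on $\CC(K,0)$.
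\end{theorem}

\begin{proof}
We take $\qq=0$, $k_i=k$, and data independent of $x$. As $k\to0$, the heat semigroup tends strongly to the identity in $L^2(\Omega)$. By \eqref{ybound} and Gronwall's lemma, $E(c)\to|\Omega|E_0(c)$ for each such $c$, where $E_0$ is the burden for the ordinary differential system $y'=(c-\bb y)y$. A strict violation of midpoint convexity persists for small $k$ and small $\lambda$, so it suffices to study $E_0$.

For $\xi\in C_0^\infty(0,T)^n$, take $h=\xi'+\bb(\xi y)$. Then $z=\xi y$ and $w=\xi'$ in \eqref{der}. Since $(p_iy_i)'=-f_iy_i$, integration by parts gives
\begin{equation}\label{ode}
E_0''(c)[h,h]=\int_0^T\Big(z\cdot\bb z+\sum_if_iy_i\xi_i^2\Big)dt.
\end{equation}

(a) Choose a smooth $s$ and $t_1\in(0,t_0)$ such that $s(0)=0$, $0<s<1$ on $(0,t_0)$, $s=1$ for $t\ge t_0$, and $\int_{t_1}^{t_0}c\,dt>\ln4$, where $c=1-s$. The adjoint equation is $-p'=(c-2y)p+y$. It gives
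$$
p(t_0)=\frac12\Big(1-\frac1{(1+y(t_0)(T-t_0))^2}\Big),\quad p(t_1)\ge p(t_0)\exp\int_{t_1}^{t_0}(c-2y)\,dt.
$$
Since $y\le y_0e^{t_0}$, we obtain $p(t_1)>2$ by taking first $y_0$ small and then $T$ large. For $\xi\ne0$ supported near $t_1$, expression \eqref{ode} equals $\int_0^T(2-p)z^2\,dt<0$. The concentrations $s\pm\theta h$ are admissible for small $\theta$. Thus $J$ is not convex for small $k$ and $\lambda$.

Nonuniqueness follows by a standard duality argument (cf.~\cite{Volle}). Let $\Phi=J$ on $U_{ad}$ and $\Phi=+\infty$ elsewhere. Suppose that $\Phi-(\ell,\cdot)_U$ has a unique minimizer $u_\ell$ for every $\ell=\lambda u_d$. By coercivity and weak lower semicontinuity, $\ell\mapsto u_\ell$ is a norm-to-weak continuous selection of the monotone operator $\partial\Phi^*$. Hence $\partial\Phi^*(\ell)=\{u_\ell\}$, and $\Phi=\Phi^{**}$ on the domain of $\partial\Phi^{**}$. Every $u$ with $\Phi^{**}(u)<\infty$ is a limit of points $u_m$ of this domain with $\Phi^{**}(u_m)\to\Phi^{**}(u)$. By lower semicontinuity, $\Phi=\Phi^{**}$ everywhere. So $\Phi$ is convex, which is a contradiction.

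(b) Define $\bb$ by $y\cdot\bb y=(y_1+y_2)^2+(y_1+y_3)^2$. For $\eta\in(0,1)$ and $T>1$, let
$$
c_1=\tfrac12\ln K\cdot\mathbf 1_{(0,1)},\qquad c_2=-\frac{1-\eta}{1+t},\qquad c_3=0.
$$
Then $c\in\CC(\sqrt K,0)$, so all small perturbations of $c$ belong to $\CC(K,0)$. First take $y(0)=(0,\eta,0)$. Then $y_2=\eta/(1+t)$ and
$$
-p_2'=(c_2-2y_2)p_2+y_2,\qquad-p_1'=(c_1-y_2)p_1+y_2(1-p_2).
$$
The constant $\eta$ is a supersolution of the first equation, so $p_2\le\eta$. The second equation then gives
$$
p_1(0)\ge\sqrt K\,(1-\eta)\big(2^{-\eta}-(1+T)^{-\eta}\big),
$$
which exceeds $1$ if $\eta$ is small and then $T$ is large. By continuity, $p_1(0)>1$ also for some $y_1(0)>0$. If $y_3(0)>0$ is then taken small enough,
$$
y_3+f_3=y_3(2-p_3)+y_1(1-p_1)<0
$$
near $t=0$. For $\xi=(0,0,\xi_3)\ne0$ supported there, \eqref{ode} equals $\int_0^Ty_3(y_3+f_3)\xi_3^2\,dt<0$.
\end{proof}

\section{Conclusion}

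For symmetric positive semidefinite competition, the tumor burden is convex and monotone in the growth rates when regrowth is limited by \eqref{A} or \eqref{B}. For convex dose-response functions and under condition $(iv)$, the nonlinear multi-species version of the problem of \cite{KKKC} therefore has a single optimal therapy. Under the strict form of $(iv)$, the gradient algorithm approximates it, with a computable error bound for the penalized problem. Under condition $(v)$, uniqueness extends to sigmoidal responses, but convergence of the algorithm is not proved in that case.

The proofs use that the burden is integrated over all of $Q$ and is defined by the competition matrix. Terminal costs and costs on a subdomain are not covered. Neither are palliative regimens with unlimited regrowth, for which only the test of Theorem 2(b) is available.

\end{document}
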